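# A short proof of noise-to-state exponential stability for distributed convex optimization on weight-balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mateos-Núñez and Cortés proved that, for suitable proportional gains, a proportional-integral algorithm for distributed optimization is noise-to-state exponentially stable in second moment. Their theorem assumes a strongly connected, weight-balanced digraph and convex $C^2$ costs with Hessians bounded by $R$, at least one of them strongly convex. The Brownian noise enters through bounded Lipschitz coefficients. We give a short proof of the full theorem. In suitable coordinates, the derivative of a quadratic function along the drift splits exactly into two uncoupled negative definite forms, and Itô's formula then yields the estimate. The proof covers all the original gains, and also every gain above $R/\lambda+2\lambda/R$, where $\lambda$ is the spectral gap of the symmetric part of the Laplacian.

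## 1. Introduction

A network of agents can minimize a sum of private convex costs by combining local gradient descent with proportional-integral feedback on the differences between neighbors. If messages and computations are persistently noisy, exact convergence cannot be expected. The appropriate guarantee bounds the mean square error by a decaying transient plus a multiple of the noise intensity. Mateos-Núñez and Cortés [7, Theorem 4.2] established such a bound on strongly connected, weight-balanced digraphs. This paper derives their theorem from one algebraic identity.

*Literature review.* The algorithm originates with Wang and Elia [9] for undirected graphs. Gharesifard and Cortés [2] added a proportional gain $\gamma$ and proved asymptotic convergence on weight-balanced digraphs. We take two ideas from them: writing $\gamma=\beta+2/\beta$, and shearing the coordinates so that the skew part of the Laplacian drops out.

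The only earlier proof of the stochastic theorem that we know is the one in [7]. It combines a co-coercivity theorem for nonsymmetric vector fields, a spectral analysis of a $3\times3$ block matrix, a comparison of two degenerate quadratic forms on a nonlinear set, and the stochastic Lyapunov theorem of [6]. We keep three of its elementary ingredients: projecting out the mean of the integrator states, averaging the Hessian along a segment, and noting that one positive diagonal entry makes the symmetrized Laplacian definite.

The closest later work is by Li, Antsaklis and Lin [5], who give a dissipativity analysis of the noiseless dynamics that allows nonconvex local costs and unbalanced digraphs. Up to scaling, our Lyapunov function belongs to their family of storage functions. They use a different member and bound the cross terms by Young's inequality. The resulting condition fails for large $\gamma$ when the other data are fixed, so it does not cover the gains of [7]. Exponential estimates are also known for a different integral feedback [4], for a flow that uses the transposed Laplacian [3], and for a perturbed discrete-time algorithm on undirected graphs [1].

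*Statement of contributions.* The new step is identity (5.4), in which the cross terms from the Hessian and those from the Laplacian cancel simultaneously. This makes all four of the steps of [7] listed above unnecessary. Beyond calculus and linear algebra, we use only the basic existence theorem for stochastic differential equations and Itô calculus. Under the assumptions of [7] on the graph, the costs and the noise, we obtain explicit constants and a simple gain condition, which we verify for every gain allowed in [7].

*Organization.* Sections 2 and 3 fix the background and the model. Section 4 states the theorem, Section 5 proves it, and Section 6 concludes. The appendix, which the proof does not use, gives a necessary condition on the gain for directed cycles.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_{\mathcal F}$ for the Frobenius norm, so that $|AB|_{\mathcal F}\le\|A\|\,|B|_{\mathcal F}$. The symbols $\otimes$ and $\preccurlyeq$ denote the Kronecker product and the semidefinite order. In $\mathbb R^N$, the vector of ones is $\mathbb 1$ and the coordinate vectors are $e_i$. A pair $(u,v)$ of vectors or matrices is stacked vertically.

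### 2.2. Graph theory

Let $\mathcal G$ be a digraph on $N\ge2$ vertices, with weights $\mathsf A=(\mathsf a_{ij})\in\mathbb R_{\ge0}^{N\times N}$ and Laplacian $\mathsf L=\operatorname{diag}(\mathsf A\mathbb 1)-\mathsf A$. Throughout, $\mathcal G$ is strongly connected and weight-balanced, the latter meaning $\mathbb 1^\top\mathsf L=0$. With $\mathsf S:=\frac12(\mathsf L+\mathsf L^\top)$, balance gives
$$u^\top\mathsf Lu=u^\top\mathsf Su=\tfrac12\sum_{i,j}\mathsf a_{ij}(u_i-u_j)^2 .$$
By connectivity, this form vanishes only on multiples of $\mathbb 1$. Let $\lambda>0$ be the smallest nonzero eigenvalue of $\mathsf S$, and set
$$\mathbf L:=\mathsf L\otimes\mathrm I_d,\qquad \Pi:=\big(\mathrm I_N-\tfrac1N\mathbb 1\mathbb 1^\top\big)\otimes\mathrm I_d .$$
Then
$$\Pi\mathbf L=\mathbf L\Pi=\mathbf L,\qquad \zeta^\top\mathbf L\zeta\ge\lambda\|\zeta\|^2\quad\text{whenever }\Pi\zeta=\zeta. \tag{2.1}$$
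In particular, $\mathbf L$ maps the range of $\Pi$ bijectively onto itself.

### 2.3. Stochastic differential equations

Let $\mathrm B$ be a standard $m$-dimensional Brownian motion. We need two textbook facts.

First, suppose that the coefficients of a stochastic differential equation are measurable, and are globally Lipschitz and of linear growth in the state, uniformly on bounded time intervals. Then every deterministic initial state gives a unique global solution, whose second moment is locally integrable in time [8, Theorem 5.2.1].

Second, let $\mathrm dy=b\,\mathrm dt+\sigma\,\mathrm{dB}$ be an Itô process with $y(t_0)$ deterministic. Suppose that, on bounded time intervals, $\mathbb E[\|y\|^2+\|b\|^2]$ is integrable and $\sigma$ is bounded. Then, for every $D\in\mathbb R$,
$$e^{D(t-t_0)}\,\mathbb E\|y(t)\|^2=\|y(t_0)\|^2+\mathbb E\int_{t_0}^t e^{D(\tau-t_0)}\big(D\|y\|^2+2y^\top b+|\sigma|_{\mathcal F}^2\big)\,\mathrm d\tau. \tag{2.2}$$
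This is Itô's formula [8, Theorem 4.2.1] after taking expectations. The stochastic integral has mean zero because its integrand is square integrable.

## 3. Network model and problem statement

Agent $i$ knows a cost $f_i\in C^2(\mathbb R^d)$ and receives information from the agents $j$ with $\mathsf a_{ij}>0$. As in [7], we assume that there are $r,R>0$ and an index $i_0$ such that, everywhere on $\mathbb R^d$,
$$0\preccurlyeq\nabla^2f_i\preccurlyeq R\,\mathrm I_d\quad\text{for all }i,\qquad r\,\mathrm I_d\preccurlyeq\nabla^2f_{i_0}. \tag{3.1}$$
The sum $\sum_if_i$ is then strongly convex, and the agents seek its minimizer $x_{\min}$.

Each agent holds an estimate $x^i\in\mathbb R^d$ and an integrator state $z^i\in\mathbb R^d$. We stack them into $\boldsymbol x,\boldsymbol z\in\mathbb R^{Nd}$ and write
$$\tilde f(\boldsymbol x):=\sum_{i=1}^Nf_i(x^i),\qquad \boldsymbol x^*:=\mathbb 1\otimes x_{\min}.$$

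The noise is described by measurable matrix functions $G^j(\boldsymbol x,\boldsymbol z,t)\in\mathbb R^{Nd\times q}$ and $\Sigma^j(t)\in\mathbb R^{q\times m}$, for $j=1,2$. Each $G^j$ is globally Lipschitz in $(\boldsymbol x,\boldsymbol z)$, uniformly in $t$, and satisfies $\|G^j\|\le\kappa$ for a constant $\kappa>0$. The intensity $\Sigma:=(\Sigma^1,\Sigma^2)$ is locally bounded. These bounds need only hold outside a null set of times, since changing the coefficients on such a set does not affect the solutions.

## 4. Robust distributed optimization

The algorithm with proportional gain $\gamma$ is
$$\begin{aligned}
\mathrm d\boldsymbol x&=-\big(\nabla\tilde f(\boldsymbol x)+\gamma\mathbf L\boldsymbol x+\mathbf L\boldsymbol z\big)\,\mathrm dt+G^1(\boldsymbol x,\boldsymbol z,t)\Sigma^1(t)\,\mathrm{dB},\\
\mathrm d\boldsymbol z&=\mathbf L\boldsymbol x\,\mathrm dt+G^2(\boldsymbol x,\boldsymbol z,t)\Sigma^2(t)\,\mathrm{dB}.
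\end{aligned}\tag{4.1}$$

We first recall how the gain is chosen in [7, Theorem 4.2], where it is called $\tilde\gamma$. For $\epsilon>0$, put
$$K_1:=\lambda_{\min}\big(re_{i_0}e_{i_0}^\top+2\epsilon\mathsf S\big),\qquad K_2:=R+2\epsilon\|\mathsf L\|.$$
Every gain allowed there satisfies, for some $\epsilon,\beta>0$ and $\delta\in(0,K_1K_2^{-2})$,
$$\gamma=\beta+\frac2\beta+2\epsilon,\qquad \frac{\beta^2}{2\delta}<\big(s-\sqrt{s^2-1}\,\big)\Lambda,\qquad\text{where } s:=\frac{\beta^4+3\beta^2+2}{2\beta}. \tag{4.2}$$
The inequality is the condition $h(\beta,\delta)<0$ of [7], with $\Lambda=\lambda_2(\mathsf L+\mathsf L^\top)$. We allow $\Lambda$ to be any eigenvalue of $\mathsf L+\mathsf L^\top$, so the convention for ordering eigenvalues is immaterial. A further upper bound on $\beta$ is imposed in [7], and we do not need it.

**Theorem 4.1** (Exponential noise-to-state stability). *Let $\mathcal G$ be strongly connected and weight-balanced, and let the costs and the noise be as in Section 3. Suppose that*
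$$\gamma=2\alpha+\frac1\alpha\quad\text{for some }\alpha\in\Big(0,\frac\lambda R\Big). \tag{4.3}$$
*Then (4.1) has a unique global solution from every initial state $(\boldsymbol x_0,\boldsymbol z_0)$. For every $\boldsymbol z^*$ with $\mathbf L\boldsymbol z^*=-\nabla\tilde f(\boldsymbol x^*)$ and every $t\ge t_0$,*
$$\begin{aligned}
&\mathbb E\big[\|\boldsymbol x(t)-\boldsymbol x^*\|^2+\|\Pi(\boldsymbol z(t)-\boldsymbol z^*)\|^2\big]\\
&\quad\le C\big(\|\boldsymbol x_0-\boldsymbol x^*\|^2+\|\Pi(\boldsymbol z_0-\boldsymbol z^*)\|^2\big)e^{-D(t-t_0)}+\frac{C\kappa^2}{D}\operatorname*{ess\,sup}_{t_0\le\tau\le t}|\Sigma(\tau)|_{\mathcal F}^2,
\end{aligned}\tag{4.4}$$
*with the positive constants*
$$C:=(1+2\alpha)^4,\qquad D:=\min\Big\{k,\ \frac{2(\lambda-\alpha R)}{\gamma}\Big\},\qquad k:=\lambda_{\min}\big(re_{i_0}e_{i_0}^\top+\alpha^{-1}\mathsf S\big).$$
*Condition (4.3) holds for every gain of the form (4.2), and for every $\gamma>R/\lambda+2\lambda/R$.*

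Since $\Pi$ is the matrix $\mathbf L_{\mathcal K}$ of [7], this contains [7, Theorem 4.2], with $C_\mu=C$, $D_\mu=D$ and $C_\theta=C\kappa^2/D$.

## 5. Algorithm properties and stability analysis

### 5.1. Equilibrium points and error dynamics

The blocks of $\nabla\tilde f(\boldsymbol x^*)$ sum to zero by optimality of $x_{\min}$. This vector therefore lies in the range of $\Pi$, so a point $\boldsymbol z^*$ as in the theorem exists. Fix one and define
$$\xi:=\boldsymbol x-\boldsymbol x^*,\qquad\zeta:=\Pi(\boldsymbol z-\boldsymbol z^*),\qquad H:=\int_0^1\nabla^2\tilde f(\boldsymbol x^*+\theta\xi)\,\mathrm d\theta .$$
The matrix $H=H(\xi)$ is symmetric, and by (3.1),
$$\nabla\tilde f(\boldsymbol x)-\nabla\tilde f(\boldsymbol x^*)=H\xi,\qquad re_{i_0}e_{i_0}^\top\otimes\mathrm I_d\preccurlyeq H\preccurlyeq R\,\mathrm I. \tag{5.1}$$
Using (2.1) and $\mathbf L\boldsymbol x^*=0$, we obtain from (4.1)
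$$\mathrm d\xi=-(H\xi+\gamma\mathbf L\xi+\mathbf L\zeta)\,\mathrm dt+G^1\Sigma^1\mathrm{dB},\qquad \mathrm d\zeta=\mathbf L\xi\,\mathrm dt+\Pi G^2\Sigma^2\mathrm{dB}. \tag{5.2}$$

### 5.2. Lyapunov function

Assume (4.3). Our Lyapunov function is $\|y\|^2$, where
$$y:=(\xi+2\alpha\zeta,\ \zeta)=T(\xi,\zeta),\qquad T:=\begin{bmatrix}\mathrm I&2\alpha\mathrm I\\0&\mathrm I\end{bmatrix}.$$
Because $\gamma-2\alpha=\alpha^{-1}$, equation (5.2) becomes $\mathrm dy=b\,\mathrm dt+\sigma\,\mathrm{dB}$ with
$$b:=\big(-H\xi-\alpha^{-1}\mathbf L(\xi+\alpha\zeta),\ \mathbf L\xi\big),\qquad\sigma:=T\big(G^1\Sigma^1,\ \Pi G^2\Sigma^2\big). \tag{5.3}$$
The key is to express $y^\top b$ through the midpoint of $\xi$ and $\xi+2\alpha\zeta$.

**Proposition 5.1** (Splitting of the dissipation). *Under the hypotheses of Theorem 4.1, let $w:=\xi+\alpha\zeta$. Then*
$$y^\top b=-\,w^\top\big(H+\alpha^{-1}\mathbf L\big)w\;-\;\alpha\,\zeta^\top\big(\mathbf L-\alpha H\big)\zeta. \tag{5.4}$$
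*Moreover, $D>0$ and $D\|y\|^2+2y^\top b\le0$.*

*Proof.* We have $\xi=w-\alpha\zeta$ and $y=(w+\alpha\zeta,\zeta)$, so
$$y^\top b=-(w+\alpha\zeta)^\top H(w-\alpha\zeta)-\alpha^{-1}(w+\alpha\zeta)^\top\mathbf Lw+\zeta^\top\mathbf L(w-\alpha\zeta).$$
The cross terms in $H$ cancel because $H$ is symmetric. The cross terms in $\mathbf L$ are $-\zeta^\top\mathbf Lw$ and $+\zeta^\top\mathbf Lw$, which also cancel. This proves (5.4).

Next, $k>0$: the nonnegative form $ru_{i_0}^2+\alpha^{-1}u^\top\mathsf Su$ vanishes only if $u$ is a multiple of $\mathbb 1$ with $u_{i_0}=0$, that is, only if $u=0$. Since $\alpha R<\lambda$, also $D>0$. By (5.4), (5.1) and (2.1),
$$2y^\top b\le-2k\|w\|^2-2\alpha(\lambda-\alpha R)\|\zeta\|^2,$$
while
$$\|y\|^2\le2\|w\|^2+(2\alpha^2+1)\|\zeta\|^2=2\|w\|^2+\alpha\gamma\|\zeta\|^2 .$$
The last claim follows from the definition of $D$. ∎

### 5.3. Admissible gains

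**Lemma 5.2** (Range of the design parameter). *Condition (4.3) holds if $\gamma>R/\lambda+2\lambda/R$, and also if $\gamma$ has the form (4.2).*

*Proof.* The function $\alpha\mapsto2\alpha+1/\alpha$ is continuous and tends to infinity as $\alpha\downarrow0$. It thus suffices to find $\alpha_0\in(0,\lambda/R]$ with $\gamma>2\alpha_0+1/\alpha_0$. In the first case, take $\alpha_0=\lambda/R$.

In the second case, take $\alpha_0=\beta/2$. We only have to check that $\beta/2\le\lambda/R$. The plane spanned by $\mathbb 1$ and a $\lambda$-eigenvector of $\mathsf S$ contains a unit vector $u$ with $u_{i_0}=0$, so $K_1\le2\epsilon\,u^\top\mathsf Su\le2\epsilon\lambda$. The arithmetic-geometric mean inequality gives $K_2^2\ge8\epsilon R\|\mathsf L\|$. Finally, $s-\sqrt{s^2-1}\le1/s<\beta$ and $0\le\Lambda\le2\|\mathsf L\|$. Hence (4.2) implies
$$\frac\beta2<\delta\Lambda\le\frac{2\epsilon\lambda}{8\epsilon R\|\mathsf L\|}\cdot2\|\mathsf L\|=\frac{\lambda}{2R}.\qquad∎$$

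### 5.4. Proof of Theorem 4.1

The drift of (4.1) is globally Lipschitz by (3.1). Its diffusion coefficient is bounded and Lipschitz in the state, uniformly on bounded time intervals. By Section 2.3, there is a unique global solution and (2.2) applies to $y$.

Both $T$ and $T^{-1}$ have norm at most $1+2\alpha$. In particular, (5.3) gives $|\sigma|_{\mathcal F}\le(1+2\alpha)\kappa|\Sigma|_{\mathcal F}$. Inserting this bound and Proposition 5.1 into (2.2), we get
$$\mathbb E\|y(t)\|^2\le e^{-D(t-t_0)}\|y(t_0)\|^2+\frac{(1+2\alpha)^2\kappa^2}{D}\operatorname*{ess\,sup}_{t_0\le\tau\le t}|\Sigma(\tau)|_{\mathcal F}^2 .$$
Now use $\|(\xi,\zeta)\|\le(1+2\alpha)\|y\|$ at time $t$ and $\|y\|\le(1+2\alpha)\|(\xi,\zeta)\|$ at time $t_0$ to obtain (4.4). The last assertion of the theorem is Lemma 5.2. ∎

## 6. Conclusions

The stability theorem of [7] follows from identity (5.4) and Itô's formula. The identity also separates the roles of the hypotheses. Connectivity and one strongly convex cost make the form in $w$ definite, while the inequality $\alpha R<\lambda$ makes the form in $\zeta$ definite. For this reason the strong convexity constant $r$ enters the rate $D$ but not the gain condition (4.3).

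## Appendix

The following eigenvalue test, in the spirit of [2, Lemma 5.1], shows that the leading term $R/\lambda$ of the gain threshold cannot be reduced by a constant factor in general.

**Lemma A.1** (A necessary gain on directed cycles). *Let $\mathcal G$ be the directed cycle on $N\ge3$ vertices with unit weights. Let $d=1$, $\Sigma=0$ and $f_i(x)=Rx^2/2$ for all $i$. If (4.4) holds for all initial states with some $C,D>0$, then $\gamma>R/\lambda-R$.*

*Proof.* The Laplacian is circulant, and $\lambda=1-\cos(2\pi/N)$. It has the eigenvalue $\ell=1-e^{2\pi\mathrm i/N}$, with an eigenvector orthogonal to $\mathbb 1$. Since $\operatorname{Re}\ell=\lambda$ and $|\ell|^2=2\lambda$,
$$\operatorname{Re}\frac1\ell=\frac12,\qquad\operatorname{Re}\frac1{\ell^2}=2\Big(\operatorname{Re}\frac1\ell\Big)^2-\frac1{|\ell|^2}=\frac12-\frac1{2\lambda}.$$
The dynamics is linear, and along this eigenvector its matrix is
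$$\begin{bmatrix}-R-\gamma\ell&-\ell\\ \ell&0\end{bmatrix}.$$
Applying (4.4) with $\boldsymbol x^*=\boldsymbol z^*=0$ to the real and imaginary parts of solutions shows that both eigenvalues $\nu_1,\nu_2$ of this matrix have negative real part. So do their reciprocals, and therefore
$$0<-\operatorname{Re}\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)=\operatorname{Re}\frac{R+\gamma\ell}{\ell^2}=\frac12\Big(\gamma+R-\frac R\lambda\Big).\qquad∎$$

For fixed $R$, we have $\lambda\to0$ as $N\to\infty$. On these cycles, the ratio of the sufficient threshold $R/\lambda+2\lambda/R$ to the necessary threshold $R/\lambda-R$ thus tends to $1$.
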